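# The Graph of Local Minima in the Cutting Angle Method under Random Insertion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast cutting angle algorithm of Batten and Beliakov reaches every local minimum of the saw-tooth cover from a root by substituting one support vector at a time. We ask how many substitutions are needed when $N$ support vectors in fixed dimension $n$ arrive in random order. Put $I(a)=a\ln(a/n)-a+n$. For vectors without ties, the worst-case height of the graph is $(\gamma_n+o(1))\ln N$ in probability, where $\gamma_n>n$ solves $I(\gamma_n)=\lfloor n/2\rfloor$. For a strongly increasing Lipschitz objective, sampled independently with a density bounded above and away from zero, the height is $(\alpha_n+o(1))\ln N$ in probability, where $\alpha_n>n$ solves $I(\alpha_n)=1$. In this second setting the expected number of local minima is asymptotic to $(n-1)^{n-2}N$, and the expected number of nodes dominated by a new vector to $n(n-1)^{n-1}\ln N$. For $n=2$ these are the classical laws of random binary search trees.

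## 1. Introduction

The cutting angle method [1, 17] minimizes a function on the unit simplex by means of a saw-tooth underestimate, whose local minima must be updated after each evaluation. Batten and Beliakov [2] showed that every new minimum comes from a vanished one by a single substitution, so that all minima, past and present, form a rooted graph. Later implementations store this graph as a tree and search it from the root [4]. The related polyblock algorithm is also implemented with such a tree [16].

It is natural to ask how deep the graph is. For any set of $N$ vectors some order of insertion gives height $N$, so an assumption on the order is needed. We take the order to be random. This covers an underestimate built from a random sample, and a graph rebuilt from arbitrary support vectors after shuffling. It does not cover the adaptive order in which the optimization method itself selects points.

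For $n=2$ the graph is a binary search tree, whose height is asymptotic to $4.311\ldots\ln N$ by Devroye's theorem [10]. His extension to quadtrees and other trees [11] relies on children that partition their parent. For $n\ge3$ our nodes overlap, and one vector may destroy many of them. In this respect the graph resembles the history structures of randomized incremental algorithms [7, 8]. For several of these, depth bounds $O(\log N)$ are known [6], but to our knowledge without sharp constants.

The local minima are also known as local upper bounds [15] and as generators of Pareto records [13]. Their number is $O(N^{\lfloor n/2\rfloor})$ [3, 14], and exactly $2N+1$ when $n=3$ (see [13]). Fill and Naiman [13] found the expected number for points with independent coordinates, a model that excludes support vectors. Dwyer [12] proved a linear expected size for random Euclidean Voronoi diagrams.

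We determine the sharp height constant in every dimension, both for random samples and for the worst set of vectors. For random samples we also find the size of the graph and the cost of searching it. The constants do not depend on the objective or on the sampling density. We borrow backward analysis [8, 18] and the embedding of a supercritical branching process [5, 10]. The additional step is to find configurations at which overlapping ancestries must pass through one prescribed node.

## 2. The cutting angle method

Fix $n\ge2$. Vector inequalities, strict or not, hold in every coordinate. We write $|\cdot|$ for the $l_1$-norm and $\|\cdot\|$ for the maximum norm. Let $f$ be an increasing positively homogeneous (IPH) function of degree one on $R^n_+$, positive on the unit simplex $S$. Points $x^1,\dots,x^K\in S$, the first $n$ being the vertices $e^i$, define
$$l^k=\frac{f(x^k)}{x^k},\qquad h_K(x)=\max_{k\le K}\ \min_{i:\,x^k_i>0}l^k_ix_i .$$

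We replace each support vector $l^k$ by its reciprocal $x^k/f(x^k)$, a point of the surface $\Sigma=\{f=1\}$. The vertices give the *basis points* $b^i=e^i/f(e^i)$. The other $N=K-n$ points form a set $P$. We always assume that there are *no ties*: the points of $P$ are positive, and for each $i$ the points of $P\cup\{b^i\}$ have distinct $i$th coordinates. Then $p<\bar u:=(b^1_1,\dots,b^n_n)$ for all $p\in P$.

A *combination* is a tuple $L=(q^1,\dots,q^n)$ of *rows* $q^i\in P\cup\{b^i\}$. Its *corner* is $u(L)=(q^1_1,\dots,q^n_n)$. It is *valid* if

(1) $q^j_i<q^i_i$ whenever $j\ne i$;

(2) no $p\in P$ satisfies $p<u(L)$.

These are the two conditions by which [2] describes the local minima of $h_K$ in the interior of $S$, and we use the two terms interchangeably. Let $\mathcal L(P)$ be the set of valid combinations. We shall use the known bound [3, 14]
$$|\mathcal L(P)|=O\big(|P|^{\lfloor n/2\rfloor}\big),\tag{3}$$
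in which the constant depends only on $n$.

By a *regular sample* we mean that the following two conditions hold.

**(A)** The IPH function $f$ is strongly increasing and Lipschitz: there are $0<\kappa\le\kappa'$ with
$$\kappa|y|\le f(x+y)-f(x)\le\kappa'|y|\qquad(x,y\in R^n_+).$$

**(B)** The points $x^{n+1},x^{n+2},\dots$ are independent, with a common density on $S$ that lies between two positive constants.

REMARK. Let $g$ be Lipschitz on $S$ in the $l_1$-norm, and let $f(x)=|x|\,(g(x/|x|)+c)$ be the usual IPH extension. The normalizations of $x$ and $x+y$ are at distance at most $2|y|/|x+y|$. Hence (A) holds whenever $c>2\operatorname{Lip}(g)-\min g$, which is the condition of [2] with strict inequality.

## 3. Combinatorial formulation

The existence statement in part (a) below is Theorem 2 of [2].

**LEMMA 1.**

(a) *If $L\in\mathcal L(P)$ has $j$th row $p\in P$, then exactly one $L^*\in\mathcal L(P\setminus\{p\})$ agrees with $L$ outside row $j$. It satisfies $u(L^*)\ge u(L)$ and $u(L^*)>p$.*

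(b) *Every $z\in\Sigma$ satisfies $z\le u(L)$ for some $L\in\mathcal L(P)$.*

(c) *Let $z\in R^n$, and let $q^i\in P\cup\{b^i\}$ satisfy $q^i_k<z_k$ for all $k\ne i$. If $L\in\mathcal L(P)$ and $u(L)\ge z$, then $u(L)\le(q^1_1,\dots,q^n_n)$. If moreover $(q^1,\dots,q^n)$ is valid, it equals $L$.*

*Proof.* (a) Put $u=u(L)$. By (1), the new row must be a point $y\in(P\setminus\{p\})\cup\{b^j\}$ with $y_i<u_i$ for all $i\neq j$. The point $b^j$ is such a candidate. Every candidate has $y_j>u_j$, by (2) and the absence of ties, so substituting it preserves (1). Condition (2) holds precisely for the candidate with the least $y_j$.

(b) No point of $\Sigma$ lies strictly below $z$. Take a maximal $u$ with $z\le u\le\bar u$ that has no point of $P$ strictly below it. Then $u>0$. For each $i$, either $u_i=\bar u_i$, or some $p\in P$ has $p_i=u_i$ and $p_k<u_k$ for $k\ne i$. Take $b^i$ or $p$, respectively, as row $i$.

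(c) If $u_i(L)>q^i_i$, then $q^i$ violates (2) for $L$. This proves the inequality. If it is strict in coordinate $i$, then row $i$ of $L$ violates (2) for $(q^1,\dots,q^n)$. Finally, a corner determines its rows. ∎

Now order $P$ as $p^1,\dots,p^N$ and put $P_k=\{p^1,\dots,p^k\}$. The nodes of the graph $G$ are the members of $\bigcup_k\mathcal L(P_k)$, and the root is $(b^1,\dots,b^n)$. A node whose latest row is $p^k$ is *born* at step $k$. Its parent is its predecessor in $\mathcal L(P_{k-1})$ given by Lemma 1(a).

Thus $G$ is a tree in which corners decrease away from the root. The children of a node are born when it ceases to be valid, and there are at most $n$ of them. The *depth* of a node is its distance from the root, and the *height* $H_N$ is the greatest depth. Inserting the points by decreasing first coordinate gives $H_N=N$.

For a further point $p^{N+1}$, let $X_N$ be the number of nodes with $p^{N+1}<u(L)$. In the language of [2], these are the nodes whose diagonal is dominated by the new support vector.

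The function $I(a)=a\ln(a/n)-a+n$ increases from $0$ to $\infty$ on $[n,\infty)$. Define $\alpha_n,\gamma_n>n$ by
$$I(\alpha_n)=1,\qquad I(\gamma_n)=\lfloor n/2\rfloor .$$
Our main results are as follows.

**THEOREM 1.** *For a regular sample, as $N\to\infty$:*

(i) *$E|\mathcal L(P_N)|\sim(n-1)^{n-2}N$, and the expected number of nodes of $G$ is asymptotic to $n(n-1)^{n-2}N$.*

(ii) *$EX_N\sim n(n-1)^{n-1}\ln N$.*

(iii) *$H_N/\ln N\to\alpha_n$ in probability. Moreover, for $n<a<\alpha_n$ the number of members of $\mathcal L(P_N)$ of depth at least $a\ln N$ is $N^{1-I(a)+o(1)}$ in probability.*

**THEOREM 2.** *Insert $N$ support vectors without ties in uniformly random order.*

(i) *For every $\varepsilon>0$, $\Pr\{H_N>(\gamma_n+\varepsilon)\ln N\}\to0$, uniformly over the IPH function and the vectors.*

(ii) *There are IPH functions $f_N$ and sets of $N$ of their support vectors, without ties, for which $H_N/\ln N\to\gamma_n$ in probability.*

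We first establish the tools common to both proofs. For $L\in\mathcal L(P)$ put $L_N=L$. Let $L_{k-1}$ be the parent of $L_k$ if $p^k$ is a row of $L_k$, and let $L_{k-1}=L_k$ otherwise. Then $L_k\in\mathcal L(P_k)$, and we call it the *ancestor of $L$ at step $k$*. Let $\nu(L)$ be the number of non-basis rows of $L$.

**LEMMA 2.** *Fix $P$ and $L\in\mathcal L(P)$, and order $P$ uniformly at random. There are independent Bernoulli variables $\xi_k$ with means $\min(1,n/k)$ such that $\mathbf 1\{L_{k-1}\ne L_k\}\le\xi_k$, with equality whenever $\nu(L_k)=n$.*

*Proof.* The points $p^{k+1},\dots,p^N$ determine $P_k$ and $L_k$. Given them, $p^k$ is uniform in $P_k$. Extend the non-basis rows of $L_k$, by a fixed rule, to a subset of $P_k$ of size $\min(n,k)$. Let $\xi_k$ indicate that $p^k$ lies in this subset. Its conditional mean is constant, which gives independence. ∎

**LEMMA 3.** *Fix $\rho>0$ and $a>n$. Let $Y_T$ be a sum of independent Bernoulli variables whose means satisfy $\sum\pi_k=(\rho n+o(1))T$ and $\sum\pi_k^2=O(1)$ as $T\to\infty$. Then*
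$$\Pr\{Y_T\ge\rho aT\}=e^{-(\rho I(a)+o(1))T}.$$

*Proof.* For every real $s$, $T^{-1}\ln Ee^{sY_T}\to\rho n(e^s-1)$. The limit is finite and differentiable, so the Gärtner–Ellis theorem [9, Theorem 2.3.6] gives a large deviation principle with its Legendre transform as rate. At $\rho a$ this transform equals $\rho I(a)$. ∎

**LEMMA 4.** *Suppose that $p^1,\dots,p^N$ are exchangeable and $E|\mathcal L(P_k)|\le Ck^\sigma$ for $1\le k\le N$, where $\sigma\ge1$. For $a>n$, the expected number of nodes of depth at least $a\ln N$ is at most $N^{\sigma-I(a)+o(1)}$, uniformly for fixed $C,\sigma,a$.*

*Proof.* By exchangeability, the expected number of nodes born at step $k$ is
$$\frac1k\,E\sum_{L\in\mathcal L(P_k)}\nu(L),\tag{4}$$
which is at most $nCk^{\sigma-1}$. Condition on the set $P_{k-1}$ and the point $p^k$. These nodes and their parents are then determined, while the order of $P_{k-1}$ remains uniform. By Lemma 2, the depth of each is stochastically at most $1+\sum_{j\le N}\xi_j$. Apply Lemma 3 and sum over $k$. ∎

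Together with (3), this proves Theorem 2(i). Both lower bounds will use the next lemma.

**LEMMA 5.** *Consider a forest with $M$ roots in which every vertex of level less than $D$ has $B$ children. Attach an event to each vertex, of probability at least $\pi_0>0$ at the roots and at least $\pi$ elsewhere, where $B\pi\ge4$. Suppose that the root events and the families of events at the children of the various vertices are mutually independent. (Dependence within a family is allowed.) Call a vertex good if its event and those of all its ancestors occur. With probability at least $1-(4+B^2)/(\pi_0M)$, level $D$ has at least $(B\pi/2)^D$ good vertices.*

*Proof.* Let $Z_\ell$ count the good vertices of level $\ell$. Chebyshev's inequality gives $\Pr\{Z_0<\pi_0M/2\}\le4/(\pi_0M)$. Given the earlier levels, $Z_{\ell+1}$ is a sum of $Z_\ell$ independent variables in $[0,B]$ with means at least $B\pi$. So $Z_{\ell+1}<(B\pi/2)Z_\ell$ has conditional probability at most $B^2/(4Z_\ell)$. Until the first failure $Z_\ell\ge2^\ell\pi_0M/2$, and summation gives the bound. ∎

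## 4. Size of the graph

In this section and the next the sample is regular. The positive constants $c,C$ depend only on $n$, $f$ and the density. Let $\mu$ be the law of $p^1$.

For $p,p'\in\Sigma$, condition (A) gives $\kappa|(p'-p)^+|\le f(\max(p,p'))-1\le\kappa'|(p-p')^+|$. Hence
$$\|p-p'\|\le\Gamma\max_i(p_i-p'_i),\qquad\Gamma=n(1+\kappa'/\kappa).\tag{5}$$
Deleting coordinate $j$ therefore maps $\Sigma$ in a bi-Lipschitz way onto $\{y\in R^{n-1}_+:f(y,0)\le1\}$, where $0$ stands in position $j$. We call this *chart $j$*. The map $x\mapsto x/f(x)$ is also bi-Lipschitz on $S$. So in every chart $\mu$ has a density between two positive constants, and almost surely there are no ties.

The *region* of a corner $u$ is $R(u)=\{p\in\Sigma:p\le u\}$. It contains all rows of a combination that satisfies (1) and has corner $u$.

**LEMMA 6.** *Let $0<u\le\bar u$ and $r=f(u)-1>0$. Put $\sigma_i=\min(u_i,r)$, and let $W(u)$ be the product of the $n-1$ smallest $\sigma_i$. Then $|u-p|\le r/\kappa$ for all $p\in R(u)$, and $\mu(R(u))\ge cW(u)$.*

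*Proof.* The first claim follows from (A). Let $u_j$ be the largest coordinate, so that $u_j\ge1/(n\kappa')$. Suppose first that $r\le r_0:=\kappa/(n\kappa')$. If $0\le u_i-y_i\le\min(u_i,r/(n\kappa'))$ for all $i\ne j$, then
$$f(y,u_j)\ge1\ge1+r-\kappa u_j\ge f(y,0).$$
So $y$ represents a point of $R(u)$ in chart $j$, and such $y$ fill a box of volume at least $cW(u)$. If $r>r_0$, apply this to $u(1+r_0)/(1+r)$. Since $r$ is bounded, $W$ changes by a bounded factor. ∎

*Proof of Theorem 1(i).* Classify the valid combinations by the set $J$ of positions of their non-basis rows. At most $n$ have $|J|\le1$. For $|J|\ge2$ fix $j\in J$. The expected number of type $J$ is $(1+o(1))N\int F_N\,d\mu$, where
$$F_N(p)=N^{|J|-1}\int\mathbf 1\{(1)\text{ holds}\}\,\big(1-\mu(R(u))\big)^{N-|J|}\prod_{i\in J\setminus\{j\}}\mu(dq^i),\qquad q^j=p .$$

Fix a positive $p$ and put $\delta=\min_ip_i$. Divide the tuples into classes according to the dyadic intervals containing $r,\sigma_1,\dots,\sigma_n$. Within a class, $W(u)$ is comparable to one number $w$. Every row differs from $p$ by $O(\sigma_i)$ in coordinate $i$, so all rows lie in a fixed box of measure $O(w)$. By Lemma 6, for $N\ge 2n$ the class contributes at most
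$$C(Nw)^{|J|-1}e^{-cNw}.\tag{6}$$

Since $u\ge p$, tuples with $r\le\delta$ have all $\sigma_i=r$. They give one class for each dyadic value of $r$, with $w$ comparable to $r^{n-1}$, and contribute $O(1)$ in total. Tuples with $r>\delta$ form $O((1+|\ln\delta|)^{n+1})$ classes. Thus $F_N(p)\le C(1+|\ln\delta|)^{n+1}$. This bound is integrable, because $\mu\{\min_ip_i\le s\}=O(s)$. It remains to find the pointwise limit of $F_N$.

By (6), the tuples with $r>AN^{-1/(n-1)}$ contribute an amount that tends to $0$ as first $N\to\infty$ and then $A\to\infty$. If some $i\notin J$, then always $r\ge\kappa(\bar u_i-p_i)>0$, so $F_N(p)\to0$. Hence
$$E\,\#\{L\in\mathcal L(P_N):\nu(L)<n\}=o(N).\tag{7}$$

Now let $J=\{1,\dots,n\}$ and $j=1$. Regard $\Sigma$ as a Lipschitz graph over chart $n$. Almost every $p$ is both a point of differentiability and a Lebesgue point of the density. By (5), the tangent plane at such a point is $\sum\omega_i(q_i-p_i)=0$ with all $\omega_i>0$.

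Substitute $z_i=\lambda\omega_i(q_i-p_i)$, with $\lambda$ a suitable constant multiple of $N^{1/(n-1)}$. This preserves all coordinate comparisons. On bounded sets, the surface converges uniformly to the plane $\sum z_i=0$, and the density of $N\mu$ with respect to $dz_1\cdots dz_{n-1}$ converges to $1$ in $L^1$. The tail estimate above allows us to restrict the rows to a bounded set. So $F_N(p)$ tends to the corresponding integral on the plane, with the factor $e^{-\operatorname{vol}R(u)}$.

On the plane, row 1 is the origin. So $u_1=0$, and (1) for this row says that $u_2,\dots,u_n>0$. Put $s=\sum u_i$. The region is a simplex of volume $\Phi=s^{n-1}/(n-1)!$. For $i\ge2$, row $i$ lies on its $i$th facet and contributes the measure $\Phi'(s)\,du_i$, where $\Phi'=s^{n-2}/(n-2)!$. Integrating over $u_2,\dots,u_n$ at fixed $s$ gives one more factor $\Phi'$. The limit is therefore
$$\int_0^\infty(\Phi')^ne^{-\Phi}\,ds=\frac{(n-1)^{n-1}}{(n-1)!}\int_0^\infty\Phi^{n-2}e^{-\Phi}\,d\Phi=(n-1)^{n-2}.$$

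This proves the first assertion. With (7), it shows that (4) tends to $n(n-1)^{n-2}$, which proves the second. ∎

*Proof of Theorem 1(ii).* Let $d_k$ be the expected number of $L\in\mathcal L(P_k)$ with $p^{k+1}<u(L)$. Let $d'_k$ be the expected number of these that have a basis row. Every node either survives or is destroyed exactly once, so (i) gives
$$\sum_{k<N}d_k\sim(n-1)^{n-1}N .$$
By (7) and the argument for (4), the expected number of nodes with a basis row is $o(N)$. So $\sum_{k<N}d'_k=o(N)$.

By exchangeability, the expected number of nodes born at step $k$ and counted in $X_N$ lies between $n(d_k-d'_k)/k$ and $nd_k/k$. Summation by parts gives (ii). ∎

## 5. Height of the graph

The upper bounds in Theorem 1(iii) follow from part (i), Lemma 4 and Markov's inequality. For the lower bounds we build long paths one scale at a time.

All centres $z\in\Sigma$ below stay a fixed distance from the coordinate hyperplanes, and all radii are small. Put $\theta=1/(2\Gamma^2)$, and define the *cell* $Q(z,r)$ and the sets $T_i(z,r)$ by
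$$Q(z,r)=\{p\in\Sigma:\|p-z\|\le r\},$$
$$T_i(z,r)=\{p\in\Sigma:\ \theta r<z_k-p_k<2\theta r\ \text{ for all }k\ne i\}.$$
By (5), each $q\in T_i$ has $q_i>z_i$ and $\|q-z\|\le2\Gamma\theta r$. So the $T_i$ are disjoint subsets of $Q(z,r)\setminus Q(z,\theta r)$. In chart $i$ the set $T_i$ is a cube, so $\mu(T_i)$ and $\mu(Q(z,r))$ are comparable to $r^{n-1}$.

Any points $q^i\in T_i$ satisfy (1), and their corner $u$ exceeds $z$. A second use of (5) gives
$$R(u)\subset Q(z,r).\tag{8}$$

Say that a finite set has a *gate* in $Q=Q(z,r)$ if it has exactly $n$ points in $Q$, one in each $T_i$. By (8) these points form a valid combination $L_Q$. By Lemma 1(c),
$$\text{a valid }L\text{ with }u(L)\ge z'\text{ for some }z'\in Q(z,\theta r)\text{ equals }L_Q.\tag{9}$$

*Proof of the lower bounds in Theorem 1(iii).* Generate the sample as the successive arrivals of a Poisson process of intensity $\mu\otimes dt$ on $\Sigma\times(0,\infty)$. Fix $n<a<\alpha_n$ and a large constant $\Lambda$. Put
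$$t_\ell=\Lambda^\ell\ln N,\qquad r_\ell=t_\ell^{-1/(n-1)},\qquad\eta=\lceil\ln^2\Lambda\rceil .$$
Let $D$ be the largest integer with $t_D\le N/2$. Then $D\ln\Lambda\sim\ln N$, and with probability tending to one at most $N$ points arrive by time $t_D$.

*The forest.* Choose $M\ge c\ln N$ disjoint cells of radius $r_0$ as roots. For a cell $Q=Q(z,r_\ell)$ put $Q^\circ=Q(z,\theta r_\ell)$. As its children choose $B=\lfloor c\Lambda\rfloor$ disjoint cells of radius $r_{\ell+1}$ with centres in $Q(z,\theta r_\ell/2)$. Both choices are possible by maximal packing and the measure estimates. For large $\Lambda$ the children lie in $Q^\circ$.

The event of a root is that it has a gate at time $t_0$. For a child $Q'=Q(z',r_{\ell+1})$ of $Q$, let $P'$ be the sequence of arrivals in $Q^\circ$ during $(t_\ell,t_{\ell+1}]$. The event of $Q'$ is that

- $P'$ has a gate in $Q'$, and
- in the tree built from $P'$ alone, $L_{Q'}$ has at least $a\ln\Lambda$ proper ancestors whose regions lie in $Q^\circ$.

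Root events and distinct families use disjoint parts of $\Sigma\times(0,\infty)$, so they are independent.

*Probabilities.* Each gate has probability at least $c$, because the $T_i$ and the cell receive Poisson numbers of points with means bounded above and below. Also $|P'|\ge c\Lambda$, except with probability $e^{-c\Lambda}$.

Condition on an unordered set $P'$ with both properties, and apply Lemma 2 to $L_{Q'}$ in the tree of $P'$. By Lemma 3, as $\Lambda\to\infty$,
$$\Pr\Big\{\sum_{\eta<k\le c\Lambda}\xi_k\ge a\ln\Lambda\Big\}=\Lambda^{-I(a)+o(1)} .$$

Each set $T_i(z',\theta r_\ell/2)$ lies in $Q^\circ$ and carries a fraction at least $c$ of its measure. Unconditionally, the probability that $|P'|\ge\eta$ and the first $\eta$ points of $P'$ miss one of these sets is at most $n(1-c)^\eta$. This decays faster than every power of $\Lambda$.

Suppose none is missed. By Lemma 1(c) and (8), the ancestors of $L_{Q'}$ at all steps $k\ge\eta$ have their regions in $Q(z',\theta r_\ell/2)\subset Q^\circ$. They therefore have no basis rows, and each $k>\eta$ with $\xi_k=1$ supplies a new ancestor of the required kind. So the event of $Q'$ has probability at least $\pi=\Lambda^{-I(a)-o(1)}$, uniformly over the forest. Thus $B\pi=\Lambda^{1-I(a)-o(1)}\ge4$ for large $\Lambda$.

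*Joining the paths.* Suppose the full process has a gate in $Q$ at time $t_\ell$ and the event of $Q'$ occurs. Then $Q^\circ$ is empty at time $t_\ell$, so its points at time $t_{\ell+1}$ are exactly those of $P'$. In particular, the full process has a gate in $Q'$ at that time.

The validity of a combination with region in $Q^\circ$ depends only on the points in $Q^\circ$. By the uniqueness in Lemma 1(a), the ancestors counted above are therefore ancestors in the full tree. They are all born after $t_\ell$. The ancestor of $L_{Q'}$ at time $t_\ell$ has its corner above $z'$, so it is $L_Q$ by (9). Consequently
$$\operatorname{depth}L_{Q'}\ge\operatorname{depth}L_Q+a\ln\Lambda .$$

By Lemma 5, with probability tending to one there are at least $(B\pi/2)^D$ good cells $Q$ of level $D$. Each gives a node $L_Q$ of depth at least $aD\ln\Lambda=(a-o(1))\ln N$. By Lemma 1(b), some member of $\mathcal L(P_N)$ has its corner above the centre of $Q$. By (9) its ancestor at time $t_D$ is $L_Q$, so distinct cells give distinct members.

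Finally, $\ln(B\pi/2)/\ln\Lambda\to1-I(a)$ as $\Lambda\to\infty$. Since $a\in(n,\alpha_n)$ was arbitrary and $I$ is continuous, both lower bounds follow. ∎

## 6. Examples of greatest height

We now prove Theorem 2(ii). Put $m=\lfloor n/2\rfloor$. We place a staircase in each of $m$ coordinate planes. For odd $n$ one row is left over, and the staircases take turns in controlling it.

Fix $n<a<\gamma_n$. By a diagonal argument and Theorem 2(i), it suffices to construct sets for which $H_N\ge(a-o(1))\ln N$ with probability tending to one.

Let $\Lambda$ be a large fixed integer, $\eta=\lceil\ln^2\Lambda\rceil$ and $B=\lfloor\Lambda/(4\eta^2)\rfloor$. Let $D$ be the largest integer with $3mD\Lambda^D\le N$, and put
$$\lambda_\ell=\Lambda^{D-\ell},\qquad t_\ell=1/\lambda_\ell,\qquad\tau_{\ell,s}=t_\ell\Lambda^{s/m}.$$

*The points.* For $s=1,\dots,m$, point $j=1,2,\dots$ of *staircase $s$* has coordinates $(j,\,N+1-j)$ in positions $(2s-1,2s)$ and zeros elsewhere. Divide the first $D\Lambda^D$ indices of each staircase into $D$ intervals of length $\lambda_0$. These are the roots of a forest. In the middle third of each interval of level $\ell<D$, choose $B$ child intervals of length $\lambda_{\ell+1}$, with consecutive left ends $\eta^2\lambda_{\ell+1}$ apart.

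For odd $n$, attach a *block* of $\lceil1/\tau_{\ell,s-1}\rceil$ points to each interval $[j_1,j_2]$ of level $\ell<D$ in staircase $s$. These points have coordinates $(j_1-\frac12,\,N+\frac12-j_2)$ in positions $(2s-1,2s)$, a positive integer in position $n$, and zeros elsewhere. The integers are all distinct, and are smaller for lexicographically larger $(\ell,s)$.

The *points of an interval* are its staircase points together with the blocks attached to it and to its descendants. At level $\ell$ there are at most $3\lambda_\ell$ of them. Lengthen the staircases until there are exactly $N$ points in all.

If two points are not in the same block, each exceeds the other by at least $\frac12$ in some coordinate. For instance, for blocks of nested intervals, the outer block is larger in position $n$ and smaller in position $2s-1$ or $2s$. Add numbers from $(0,\frac18)$ to all coordinates to remove ties, in such a way that within each block the first coordinate decreases as the last increases. The resulting set $P$ is an antichain.

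Choose $\bar u$ strictly above all of $P$ and put
$$f_N(x)=\max\Big\{\max_i\frac{x_i}{\bar u_i},\ \max_{p\in P}\min_i\frac{x_i}{p_i}\Big\}.$$
This function is IPH, equals $1$ on $P$, and has basis points $\bar u_ie^i$. So $P$ comes from support vectors of $f_N$.

*The events.* Give each point an independent Poisson clock of rate one, and insert it at the first ring. This produces a uniform order. The event of a root interval is that none of its points arrives by $t_0$. It has probability at least $e^{-3}$.

Let $A'$ be a child of an interval $A$ of level $\ell$ in staircase $s$. In defining the event of $A'$, we consider only points of $A$ and treat the first ring after $t_\ell$ as the arrival. A staircase point outside $A'$ is a *record* if on arrival it is the nearest to $A'$ on its side. A point of the block of $A$ is a *record* if on arrival it has the least last coordinate so far in that block. The event consists of the following conditions, the last two for odd $n$ only.

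(a) No point of $A'$ arrives by $t_{\ell+1}$.

(b) On each side of $A'$, at least $(a/n)\ln\Lambda$ records arrive during $(4\eta t_\ell,t_{\ell+1}]$.

(c) For every $t\in[4\eta t_\ell,t_{\ell+1}]$, on each side of $A'$ a staircase point within distance $\eta/t$ has arrived by time $t$.

(d) For each sibling of $A'$, at distance $d$ from $A'$, all block points among its points arrive after $\min(t_{\ell+1},\eta/d)$.

(e) No point of the block of $A$ arrives by $\tau_{\ell,s-1}$, and at least $(a/(nm))\ln\Lambda$ of its records arrive during $(4\eta\tau_{\ell,s-1},\tau_{\ell,s}]$.

These events have the independence required in Lemma 5. By (a), no point of a good interval of level $\ell$ has arrived by $t_\ell$. So along a chain of good intervals the arrivals used above are the true ones.

*Probabilities.* All estimates are as $\Lambda\to\infty$, uniformly in $\ell$. Condition (a) has probability at least $e^{-3}$.

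The $k$th sibling on either side has $d\ge k\eta^2\lambda_{\ell+1}/2$. So (d) fails with probability at most $12\eta^{-1}\sum_{k\le B}1/k=o(1)$.

For (c) it suffices that, at each of the $O(\ln\Lambda)$ times $t=2^k\cdot4\eta t_\ell\le t_{\ell+1}$, one of the $\lfloor\eta/(2t)\rfloor$ nearest points on each side has arrived. So (c) fails with probability $O(e^{-\eta/8}\ln\Lambda)$, which decays faster than every power of $\Lambda$.

Consider one side of $A'$. With probability tending to one, at most $\eta^2$ points arrive by $4\eta t_\ell$ and at least $\Lambda/10$ by $t_{\ell+1}$. The $k$th arrival is a record with probability $1/k$, independently for different $k$ and independently of the ordered arrival times. By Lemma 3 with $\rho=1/n$, condition (b) has probability at least $\Lambda^{-2I(a)/n-o(1)}$.

The first part of (e) has probability at least $e^{-2}$. Given it, the same argument applies to the block with $\Lambda^{1/m}/10$ in place of $\Lambda/10$. So (e) has probability at least $\Lambda^{-I(a)/(nm)-o(1)}$.

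Condition (a), the pair (b) and (c), condition (d) and condition (e) involve disjoint sets of clocks. Moreover, $n/m$ equals $2$ for even $n$ and $2+1/m$ for odd $n$. In both cases the event has probability at least
$$\pi=\Lambda^{-I(a)/m-o(1)} .$$
Since $I(a)<m$, we have $B\pi\ge4$ for large $\Lambda$. By Lemma 5, with probability tending to one as $N\to\infty$, every staircase $s$ has a chain of good intervals ending in a single index $g_s$. The point $g_s$ has not arrived by time $t_D=1$.

*The path.* For $t\le1$ define a combination $L(t)$ as follows. Rows $2s-1$ and $2s$ are the nearest arrived points $j'_s>g_s$ and $j_s<g_s$ of staircase $s$. For odd $n$, call an arrived block point *visible* if its first $2m$ coordinates are below those of the corner just defined. Row $n$ is the visible point with the least last coordinate. A missing row is replaced by the basis point. Conditions (1) and (2) hold by construction, so $L(t)$ is valid at time $t$.

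At some times $L(t)$ may fail to be an ancestor of $L(1)$. We claim that it is the ancestor of $L(1)$ at time $t$ whenever $t\in[4\eta t_\ell,t_{\ell+1}]$.

A block point of staircase $s$ is visible only if its interval meets $[j_s,j'_s]$. By (c), $[j_s,j'_s]$ lies inside the chain interval of level $\ell$, and within $\eta/t$ of the chain interval of level $\ell+1$. Conditions (a) and (d) then show that every visible point is attached to a chain interval of level at most $\ell$. That interval contains $g_s$.

Define $z$ by $z_{2s-1}=g_s$ and $z_{2s}=N+1-g_s$, with $z_n=\frac12$ for odd $n$. Each row $i$ of $L(t)$ is then below $z$ in all coordinates other than $i$. Every ancestor of $L(1)$ has its corner above $z$. The claim follows from Lemma 1(c).

Each record counted in (b) changes $L(t)$. So does each record counted in (e). Indeed, the chain blocks $(\ell,s')$ with $s'>s$ have no arrivals by $\tau_{\ell,s}$, and the chain blocks that precede $(\ell,s)$ have larger last coordinates. Each level therefore contributes at least $n\cdot(a/n)\ln\Lambda$ changes of ancestor, and
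$$H_N\ge\operatorname{depth}L(1)\ge aD\ln\Lambda=(a-o(1))\ln N .$$
This proves Theorem 2(ii). ∎

## 7. Discussion

Table 1 lists the constants. The two height constants agree for $n\le3$ and differ for every $n\ge4$. As $n$ grows, $\alpha_n/n\to1$, whereas $\gamma_n/n\to2.155\ldots$

*Table 1.* Constants in Theorems 1 and 2 (the last two columns are rounded)

| $n$ | Local minima per vector | $EX_N/\ln N$ | $\alpha_n$ | $\gamma_n$ |
|---|---|---|---|---|
| 2 | 1 | 2 | 4.31 | 4.31 |
| 3 | 2 | 12 | 5.76 | 5.76 |
| 4 | 9 | 108 | 7.15 | 8.62 |
| 5 | 64 | 1280 | 8.48 | 10.10 |
| 6 | 625 | 18750 | 9.78 | 12.93 |

Step 3 of the fast algorithm in [2] compares a new vector with every current minimum. Over a regular sample this takes asymptotically $\frac12(n-1)^{n-2}N^2$ dominance tests on average. The nodes counted by $X_N$ form a subtree containing the root, so a search from the root as in [4] needs between $X_N$ and $1+nX_N$ tests. Its expected total number of successful tests is asymptotic to $n(n-1)^{n-1}N\ln N$, which for $n=2$ is the $2N\ln N$ of Quicksort.

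The height also has an algorithmic meaning. When all vectors are available in advance, each node can hold the list of points strictly below its corner, substitute the first of them, and filter the list for its children. All nodes of one depth can be processed simultaneously. The number of rounds is $H_N$, so after one shuffle it is at most $(\gamma_n+o(1))\ln N$ in probability, for any vectors without ties.

## 8. Conclusion

Under random insertion, the graph of Batten and Beliakov has logarithmic height, and one equation gives the sharp constant in every dimension: $I(a)=1$ for regular samples, and $I(a)=\lfloor n/2\rfloor$ for the worst support vectors without ties. For regular samples, its size and search cost also have explicit constants that depend on the dimension alone. The corresponding constants for the adaptive order of the optimization method are not determined here.

## References

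[1] Andramonov, M., Rubinov, A. and Glover, B. (1999), Cutting Angle Methods in Global Optimization, *Appl. Math. Lett.* 12, 95–100.

[2] Batten, L.M. and Beliakov, G. (2002), Fast Algorithm for the Cutting Angle Method of Global Optimization, *J. Global Optim.* 24, 149–161.

[3] Bayer, D., Peeva, I. and Sturmfels, B. (1998), Monomial Resolutions, *Math. Res. Lett.* 5, 31–46.

[4] Beliakov, G. (2008), Extended Cutting Angle Method of Global Optimization, *Pacific J. Optim.* 4, 153–176.

[5] Biggins, J.D. (1977), Chernoff's Theorem in the Branching Random Walk, *J. Appl. Probab.* 14, 630–636.

[6] Blelloch, G.E., Gu, Y., Shun, J. and Sun, Y. (2018), Parallelism in Randomized Incremental Algorithms, arXiv:1810.05303.

[7] Boissonnat, J.-D. and Teillaud, M. (1993), On the Randomized Construction of the Delaunay Tree, *Theoret. Comput. Sci.* 112, 339–354.

[8] Clarkson, K.L. and Shor, P.W. (1989), Applications of Random Sampling in Computational Geometry, II, *Discrete Comput. Geom.* 4, 387–421.

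[9] Dembo, A. and Zeitouni, O. (1998), *Large Deviations Techniques and Applications*, 2nd ed., Springer, New York.

[10] Devroye, L. (1986), A Note on the Height of Binary Search Trees, *J. ACM* 33, 489–498.

[11] Devroye, L. (1987), Branching Processes in the Analysis of the Heights of Trees, *Acta Inform.* 24, 277–298.

[12] Dwyer, R.A. (1991), Higher-Dimensional Voronoi Diagrams in Linear Expected Time, *Discrete Comput. Geom.* 6, 343–367.

[13] Fill, J.A. and Naiman, D.Q. (2019), Generating Pareto Records, arXiv:1901.05621.

[14] Kaplan, H., Rubin, N., Sharir, M. and Verbin, E. (2008), Efficient Colored Orthogonal Range Counting, *SIAM J. Comput.* 38, 982–1011.

[15] Klamroth, K., Lacour, R. and Vanderpooten, D. (2015), On the Representation of the Search Region in Multi-objective Optimization, *European J. Oper. Res.* 245, 767–778.

[16] Rashwan, A. (2026), Refined Outer-Approximation Algorithms for Monotonic Optimisation, arXiv:2608.13694.

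[17] Rubinov, A. (2000), *Abstract Convexity and Global Optimization*, Kluwer, Dordrecht.

[18] Seidel, R. (1993), Backwards Analysis of Randomized Geometric Algorithms, in Pach, J. (ed.), *New Trends in Discrete and Computational Geometry*, Springer, Berlin, 37–67.
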